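\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\SV}{\mathsf{SV}}
\newcommand{\st}{\mathsf{start}}
\newcommand{\en}{\mathsf{end}}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathbb N}
\newcommand{\on}{\mathit{on}}
\newcommand{\off}{\mathit{off}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\Ack}{\textsc{Ackermann}}

\title{Timeline-based planning and synthesis with private witnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In qualitative timeline-based planning, one token may witness a synchronization rule for any number of triggers. We ask what happens if a token name may be declared \emph{private}, so that distinct triggers need distinct witnesses for it. We consider finite plans over discrete time, keep all ordinary qualitative rules, and classify every set of shapes that may be allowed for rules with private names. Plan existence has exactly three maximal decidable fragments, called windowless, past, and future, and each is \Ack-complete. The eager rules of Della Monica, Montanari, and Sala are windowless whichever names are private. In contrast, one three-name shape with a single ambiguous name makes the problem undecidable. Strategy synthesis, in synchronous reachability games, has exactly two maximal decidable fragments, past and future, and it is undecidable for eager rules with private names. Disjunction affects neither frontier.
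\end{abstract}

\section{Introduction}

Timeline-based planning describes a system through the histories of its components and through \emph{synchronization rules} that tie these histories together. It was devised for scheduling space missions~\cite{Mus} and formalized in~\cite{COU}. Over discrete time, plan existence is EXPSPACE-complete~\cite{GMCO} and the associated games are 2EXPTIME-complete~\cite{GMOCR}. If rules may only constrain the order of events, plan existence is PSPACE-complete~\cite{DGLM}. Within this \emph{qualitative} setting, Della Monica, Montanari, and Sala~\cite{DMS}, revising~\cite{ADG}, singled out the \emph{eager} rules, which have no disjunctions and no \emph{ambiguous} token names. They built deterministic automata of singly exponential size for these rules and used the rules to model business processes, with an emergency department as their case study.

These automata are finite because witnesses can be shared. The rule ``every triage is followed by a laboratory test'' is satisfied by a hundred triages and one test at the end of the day. Two partial matches that reach the same stage can therefore be merged. In a department that serves many patients, however, each triage needs a test of its own, while other witnesses, such as the shift during which the work is done, are rightly shared.

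In this paper, we ask \emph{which rules remain decidable when some witnesses cannot be shared}. To our knowledge, this question has not been considered before. We allow token names to be declared \emph{private}. The \emph{shape} of a statement in a rule consists of its ordering constraints together with the information on which names are private. We answer the question for every set of allowed shapes, with ordinary qualitative rules always available.

Plan existence turns out to be decidable exactly when all allowed shapes are \emph{windowless}, or all are \emph{past}, or all are \emph{future}, and these three fragments are \Ack-complete (Theorem~\ref{thm:main}). Roughly, a past (resp., future) shape takes its private witnesses before (resp., after) the trigger. A window arises when one private token bounds the position of another only by way of a shared token that can be arbitrarily long. Windows require ambiguous names, so eager rules remain decidable. For synthesis in synchronous reachability games, only the past and future fragments remain decidable (Theorem~\ref{thm:maingames}). Our algorithms allow arbitrary disjunctions, and our lower bounds use none. Thus the two restrictions that define eagerness play different roles: the lower bound of~\cite{DMS} on automata size comes from disjunction, whereas undecidability of planning with private names comes from ambiguity.

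The main difficulty is the windowless case. One is tempted to count the partial matches at each stage. But when a shared token ends, all matches that rely on it must react, and checking this is a test for zero. We avoid these tests by splitting a rule into constraints between pairs of private names. Without windows, each such constraint describes a queue in which being late is harmless, and a vector addition system can check it.

The closest earlier results concern other sources of unboundedness. Over dense time, metric constraints make timeline-based planning undecidable, and fragments have been studied in~\cite{BMMP}. For logics of repeating data values, the direction of the obligations governs both the connection with vector addition systems~\cite{DFP} and the decidability of games~\cite{FP}. There, obligations are matched by equality of data rather than one-to-one. We also use several known ideas: the linear ordering of partial matches~\cite{DGLM,DMS}, the decomposition of lattice-closed relations into binary ones~\cite{BP}, the counting abstraction of broadcast protocols~\cite{EFM}, backward search over well-quasi-orders~\cite{ACJT}, and the simulation of counter machines by repeated comparison of block lengths~\cite{HH}.

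Section~\ref{sec:back} fixes notation, and Section~\ref{sec:frag} defines private names and the three fragments. Section~\ref{sec:sort} gives a normal form for witnesses, from which Sections~\ref{sec:vass} and~\ref{sec:affine} derive the algorithms. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:max} assembles the classification, and Section~\ref{sec:concl} lists what remains open. The proof of one lemma is deferred to Appendix~\ref{app}.

\section{Background}\label{sec:back}

\subsection{Qualitative timeline-based planning}

A \emph{state variable} $x$ has a finite set of values $V_x$ and a transition function $T_x\colon V_x\to2^{V_x}$. A \emph{timeline} for $x$ with horizon $H\ge1$ partitions $[0,H)$ into nonempty intervals with integer endpoints, called \emph{tokens}. Each token carries a value, and a token of value $v$ may only be followed by one with a value in $T_x(v)$. A \emph{plan} over a set $\SV$ of variables has one timeline per variable, all with the same horizon.

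The \emph{terms} of a token name $a$ are $\st(a)$ and $\en(a)$. An \emph{atom} is $t\le u$ or $t<u$ for terms $t,u$, and a \emph{clause} is a possibly empty conjunction of atoms. A \emph{rule} has the form
\[
a_0[x_0=v_0]\to E_1\lor\dots\lor E_k,
\]
where each \emph{statement} $E_j$ has the form $\exists a_1[x_1=v_1]\dots a_n[x_n=v_n].\,C$, for a clause $C$ over $a_0,\dots,a_n$. As in~\cite{DMS}, clauses are assumed to be satisfiable by nonempty intervals. A \emph{match} of a statement is a map $f$ that sends each $a_i$, including $a_0$, to a token of $x_i$ with value $v_i$, and satisfies $C$. We write $f(t)$ for the time it assigns to a term $t$.

The tokens of $x_0$ with value $v_0$ are the \emph{triggers}. A rule holds if every trigger is $f(a_0)$ for some match $f$ of one of its statements. A \emph{triggerless} rule has no $a_0$ and just asks for a match. A \emph{problem} consists of variables and rules, and a \emph{solution} is a plan in which all the rules hold.

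The \emph{graph} $G$ of a statement has both terms of every name as vertices. It has an edge $\st(a)\to\en(a)$ for every name $a$, and an edge $t\to u$ for every atom $t\le u$ or $t<u$. Let $\le_G$ denote reachability in $G$. In this notation, the central definition of~\cite{DMS} reads as follows.

\begin{definition}[Ambiguous name, eager rule]\label{def:eager}
A name $c\ne a_0$ is \emph{ambiguous} if
\begin{enumerate}
\item[(i)] $\st(c)$ is not $\le_G$-equivalent to a term of $a_0$,
\item[(ii)] some term $u$ of another name satisfies $\st(c)\le_G u$ but not $\en(c)\le_G u$, and
\item[(iii)] some term $t$ of another name satisfies $t\le_G\en(c)$ but not $t\le_G\st(c)$.
\end{enumerate}
A rule is \emph{eager} if it has a single statement and no ambiguous name.
\end{definition}

\subsection{Words and games}

We identify a plan with the word $\sigma_0\dots\sigma_{H-1}$, where $\sigma_i(x)=v$ if a token of $x$ with value $v$ starts at time $i$, and $\sigma_i(x)={\circlearrowleft}$ if no token of $x$ starts then. A letter is \emph{idle} if it starts no token. Plans form a regular language. When tokens are represented by their starting positions, being a match is definable in monadic second-order logic (MSO). Inserting idle letters after the first letter does not change the matches.

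In a \emph{game}, the variables of a problem are divided between a controller and an environment. In round $i$, the environment chooses $\sigma_i$ on its variables, and then the controller chooses it on the others. Both see the whole history and must keep their timelines legal. The controller wins if, after some round, the word played so far is a solution. The \emph{synthesis problem} asks whether the controller has a winning strategy and, if so, for such a strategy. We do not consider the domain rules and uncontrollable durations of~\cite{GMOCR}.

\subsection{Automata with counters}

A \emph{VASS} is a finite automaton, possibly with $\varepsilon$-transitions, whose transitions may increment and decrement counters that must remain nonnegative. It starts with all counters zero and accepts in a final state with all counters zero. VASS languages include the regular ones and are effectively closed under union, intersection, and letter-to-letter images.

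A bound is \emph{Ackermannian} if it is the Ackermann function composed with a primitive recursive one. \Ack{} is the class of problems solvable in such time, and hardness is meant under primitive recursive reductions~\cite{Sch}. For a finite set $Q$, we order $Q\times\N^d$ by equality on $Q$ and componentwise on $\N^d$. We use the following results.

\begin{enumerate}
\item[(F1)] An MSO formula can be translated into a DFA in primitive recursive time~\cite{Tho}.
\item[(F2)] Nonemptiness of VASS is in \Ack~\cite{LS} and is \Ack-hard~\cite{CO,Ler}.
\item[(F3)] If transitions may also reset counters to zero, reachability of a given state, with arbitrary counter values, is \Ack-hard~\cite{Schn}.
\item[(F4)] Suppose that a sequence $\gamma_0,\gamma_1,\dots$ in $Q\times\N^d$ has no $i<j$ with $\gamma_i\le\gamma_j$, and that the entries of $\gamma_k$ are at most $ck$. Then its length has an Ackermannian bound in $|Q|+d+c$~\cite{FFSS}.
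\item[(F5)] Every infinite sequence $D_0,D_1,\dots$ of downward closed subsets of $Q\times\N^d$ has $i<j$ with $D_i\subseteq D_j$. (See~\cite{Mac} for $\N^d$. The property passes to finite products.)
\item[(F6)] It is undecidable whether a deterministic two-counter machine with zero tests halts when started with both counters zero~\cite{Min}.
\end{enumerate}

\section{Three well-behaved fragments}\label{sec:frag}

We now let a rule with a trigger declare some of its names \emph{private}, and we underline them. The name $a_0$ always counts as private. A name that occurs in several statements of a rule has the same variable and value in all of them.

\begin{definition}[Private witnesses]
A rule with private names holds in a plan if one can choose, for every trigger $\tau$, a statement and a match $f_\tau$ of it with $f_\tau(a_0)=\tau$, so that $f_\tau(p)\ne f_{\tau'}(p)$ whenever $\tau\ne\tau'$ and $p$ is a private name on which both matches are defined.
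\end{definition}

Privacy thus concerns one name of one rule at a time. A rule or statement is \emph{ordinary} if it has no private name other than $a_0$, in which case its meaning is unchanged. Triggerless rules are always ordinary. As an example, consider
\[
a_0[\mathit{desk}=\mathit{triage}]\to\exists\,\underline b[\mathit{lab}=\mathit{test}].\ \en(a_0)<\st(b).
\]
A plan with $n$ triages followed by $n'$ tests satisfies this rule if and only if $n\le n'$. Hence solutions no longer form a regular language.

\begin{definition}[Shape]
The \emph{shape} of a statement is the tuple $(A,a_0,\Pi,C)$, taken up to renaming, where $A$ is its set of names, $\Pi\ni a_0$ is the set of private ones, and $C$ is its clause. For a set $\F$ of shapes, an \emph{$\F$-problem} is a problem in which every statement is ordinary or has its shape in $\F$.
\end{definition}

Intuitively, if a plan has very many triggers and we look at it from afar, private tokens shrink to points. So does any token with an endpoint trapped between the endpoints of such a token. Other tokens may stay long. To formalize this, for $X\subseteq A$ let $G_X$ be $G$ with a \emph{back edge} $\en(a)\to\st(a)$ added for every $a\in X$, and let $\le_X$ be reachability in $G_X$.

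\begin{definition}[Short names]
Start with $X=\Pi$. As long as some name outside $X$ has a term that is $\le_X$-equivalent to a term of a name in $X$, add it to $X$. The names in the resulting set $B$ are \emph{short}.
\end{definition}

The set $B$ does not depend on the order of the additions, since $\le_X$ grows with $X$. We write $\sqsubseteq$ for $\le_B$. For names $a,b$, we write $a\sqsubseteq b$ if $\st(a)\sqsubseteq\st(b)$, and $a\leadsto b$ if $\st(a)\le_A\st(b)$. Thus $\leadsto$ is the reflexive and transitive closure of the relation ``some atom has a term of $a$ on its left and a term of $b$ on its right''. Clearly, $a\sqsubseteq b$ implies $a\leadsto b$.

\begin{definition}[Windowless, past, and future shapes]
A \emph{window} is a pair $(p,q)$ of private names with $p\leadsto q$ and $p\not\sqsubseteq q$. A shape is
\begin{itemize}
\item \emph{windowless} if it has no window,
\item \emph{past} if $p\sqsubseteq a_0$ for all $p\in\Pi$, and
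\item \emph{future} if $a_0\sqsubseteq p$ for all $p\in\Pi$.
\end{itemize}
A problem is windowless (past, future) if all statements of its rules with a trigger have such a shape.
\end{definition}

All three properties can be tested in polynomial time, and ordinary statements have all of them. Table~\ref{tab} gives examples. In row~6, each trigger needs its own $b$ within the same token $c$, for instance a test during the same shift. The only way from $b$ to $a_0$ enters $c$ at its end and leaves it at its start, and $c$ is not short. So $(b,a_0)$ is a window. In row~7 the window disappears, because $c$ starts with the trigger and is therefore short.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|l|c|c|c|c|}
\hline
\#&Clause&Ambiguous&Windowless&Past&Future\\\hline
1&$\underline b$ before $a_0$&none&yes&yes&no\\
2&$a_0$ before $\underline b$&none&yes&no&yes\\
3&$a_0$ during $c$, $c$ before $\underline b$&$c$&yes&no&yes\\
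4&$a_0$ and $\underline b$ during $c$, $\underline b$ before $a_0$&$c$&no&yes&no\\
5&$a_0$ and $\underline b$ during $c$, $a_0$ before $\underline b$&$c$&no&no&yes\\
6&$a_0$ and $\underline b$ during $c$&$c$&no&no&no\\
7&$\st(a_0)=\st(c)$, $\underline b$ during $c$&none&yes&yes&yes\\\hline
\end{tabular}
\caption{Some shapes. Here ``$a$ before $b$'' is $\en(a)<\st(b)$, and ``$a$ during $c$'' is $\st(c)<\st(a)\wedge\en(a)<\en(c)$.}\label{tab}
\end{table}

\begin{proposition}\label{prop:eager}
If every ambiguous name of a shape is short, then the shape is windowless. In particular, eager rules are windowless, whichever names are private.
\end{proposition}

\begin{proof}
Let $p\leadsto q$ be private. Among the paths from $\st(p)$ to $\st(q)$ in $G_A$, take one with the fewest back edges of names outside $B$. We may assume that it is simple. Suppose that it contains $t\to\en(c)\to\st(c)\to u$ with $c\notin B$. By simplicity, $t$ and $u$ are terms of other names, so the two outer edges belong to $G$.

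As $c$ is not short, it satisfies condition (i) of Definition~\ref{def:eager} and is not ambiguous. So (ii) or (iii) fails, which gives $\en(c)\le_G u$ or $t\le_G\st(c)$. In both cases $t\le_G u$, and the back edge can be avoided, a contradiction. Hence $p\sqsubseteq q$.
\end{proof}

\section{From witnesses to sorted families}\label{sec:sort}

Fix a plan and a statement of shape $(A,a_0,\Pi,C)$. The tokens of a timeline are linearly ordered by time, and we order matches componentwise. A \emph{family} is a list $f_1,\dots,f_N$ of matches, any two of which differ on every private name. It is \emph{sorted} if $f_1\le\dots\le f_N$.

\begin{lemma}\label{lem:sort}
Let $f_1,\dots,f_N$ be matches, and let $g_i(a)$ be the $i$-th smallest of $f_1(a),\dots,f_N(a)$, counted with multiplicity. Then every $g_i$ is a match.
\end{lemma}

\begin{proof}
Both endpoints of a token increase along a timeline. Hence, for every term $t$, the number $g_i(t)$ is the $i$-th smallest of $f_1(t),\dots,f_N(t)$. If $f_j(t)\le f_j(u)$ for all $j$, the same inequality holds between the $i$-th smallest values, and likewise for $<$.
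\end{proof}

So every family can be sorted without changing the set of tokens used for each name. The case $N=2$ shows that the componentwise minimum $f\wedge g$ and maximum $f\vee g$ of two matches are matches. Next we show that $\sqsubseteq$ is respected up to a bounded shift.

\begin{lemma}\label{lem:lag}
Let $m=|A|$ and $K=m(2m)^m$. In a sorted family $f_1,\dots,f_N$, if $t\sqsubseteq u$ and $i+K\le N$, then $f_i(t)\le f_{i+K}(u)$.
\end{lemma}

\begin{proof}
Say that $X\subseteq A$ has \emph{lag} $k$ if $f_i(\en(a))\le f_{i+k}(\st(a))$ for all $a\in X$ and $i\le N-k$. The set $\Pi$ has lag $1$. If $X$ has lag $k$ and $t\le_X u$, then $f_i(t)\le f_{i+mk}(u)$, because a simple path uses at most $m$ back edges.

Suppose now that a term $t$ of $c$ is $\le_X$-equivalent to a term of $a\in X$, and hence to both terms of $a$. For $i\le N-2mk$ we get
\[
f_i(t)\le f_{i+mk}(\st(a))<f_{i+mk}(\en(a))\le f_{i+2mk}(t).
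\]
So the token $f_i(c)$ strictly precedes the token $f_{i+2mk}(c)$, and $X\cup\{c\}$ has lag $2mk$. By induction, $B$ has lag $(2m)^m$, and the claim follows.
\end{proof}

Finally, we eliminate the names that are not private. For $p,q\in\Pi$, let $R_{pq}(\tau,\tau')$ mean that some match $f$ has $f(p)\ge\tau$ and $f(q)\le\tau'$. This relation is MSO-definable, and it stays true when $\tau$ decreases or $\tau'$ increases.

\begin{lemma}\label{lem:pairs}
For each $p\in\Pi$, let $\tau_p$ be a token with the variable and value of $p$. Some match sends every $p\in\Pi$ to $\tau_p$ if and only if $R_{pq}(\tau_p,\tau_q)$ holds for all $p,q\in\Pi$ with $p\leadsto q$, including $p=q$.
\end{lemma}

\begin{proof}
Necessity is clear. Conversely, for $p\leadsto q$ let $f_{pq}$ witness $R_{pq}(\tau_p,\tau_q)$. Note that $f_{pp}(p)=\tau_p$.

For $p\not\leadsto q$, put $U=\{a\mid p\leadsto a\}$, $g=f_{pp}\wedge f_{qq}$, and $h=f_{pp}\vee f_{qq}$. Let $f_{pq}$ agree with $h$ on $U$ and with $g$ elsewhere. An atom with both names inside $U$, or both outside, holds under $f_{pq}$. No atom has its left name inside $U$ and its right name outside. The remaining atoms hold because they hold under $g$ and $g\le h$. So $f_{pq}$ is a match, and it witnesses $R_{pq}(\tau_p,\tau_q)$, as $p\in U$ and $q\notin U$.

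Now $g_p=\bigwedge_{q\in\Pi}f_{pq}$ satisfies $g_p(p)\ge\tau_p$, and $g_p(q)\le\tau_q$ for all $q\in\Pi$. Hence $\bigvee_{p\in\Pi}g_p$ is the required match.
\end{proof}

\section{VASS accepting solution plans}\label{sec:vass}

By the previous section, it suffices to compare the $i$-th token used for $p$ with the $i$-th token used for $q$, whenever $p\leadsto q$. In the absence of windows, the former comes first, up to a shift by $K$. The next lemma says that a VASS can perform such comparisons. Intuitively, each $x_i$ enters a queue and is released at the first position where $y_i$ would be acceptable. A VASS cannot make sure that all items are released on time, but releasing one late never helps it to accept. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:queue}
Let $X(x)$, $Y(y)$, and $\psi(x,y)$ be MSO formulas, and let $K\in\N$. In a word, let $x_1<\dots<x_N$ and $y_1<\dots<y_{N'}$ be the positions satisfying $X$ and $Y$. Assume that, in every word, $\psi(x_i,y_j)$ implies $\psi(x_{i'},y_{j'})$ whenever $i'\le i$ and $j\le j'$. Then one can compute, in primitive recursive time, a VASS accepting the words in which
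\[
N=N',\qquad x_i\le y_{i+K}\ \text{ for all } i\le N-K,\qquad \psi(x_i,y_i)\ \text{ for all } i\le N.
\]
\end{lemma}

\begin{theorem}\label{thm:windowless}
The solutions of a windowless problem form the language of a VASS computable in primitive recursive time. Hence plan existence for windowless problems is in \Ack.
\end{theorem}

\begin{proof}
Being a plan and satisfying a triggerless rule are regular conditions. By closure under intersection, it suffices to treat one rule with a trigger.

For each statement $E$ and each of its private names $p$, mark in the word a set $U_{E,p}$ of tokens with the variable and value of $p$. We require that the sets $U_{E,a_0}$ cover the triggers and that, for every $p$, the sets $U_{E,p}$ of different statements are disjoint. These conditions are regular. The rule holds if and only if there is such a marking for which every $E$ has a family whose tokens for each private $p$ are exactly $U_{E,p}$.

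Fix $E$, let $K$ be as in Lemma~\ref{lem:lag}, and let $\tau_{p,i}$ be the $i$-th token of $U_{E,p}$. We claim that the family exists if and only if
\begin{enumerate}
\item[(a)] all sets $U_{E,p}$ have the same size $N$, and
\item[(b)] for all private $p\leadsto q$, we have $R_{pq}(\tau_{p,i},\tau_{q,i})$ for $i\le N$, and $\tau_{p,i}$ starts no later than $\tau_{q,i+K}$ for $i\le N-K$.
\end{enumerate}
If (a) and (b) hold, Lemma~\ref{lem:pairs} extends each tuple $(\tau_{p,i})_{p\in\Pi}$ to a match. Conversely, sort the family by Lemma~\ref{lem:sort}. Its $i$-th match then sends $p$ to $\tau_{p,i}$, which gives (a) and the first half of (b). As there is no window, $p\leadsto q$ implies $p\sqsubseteq q$, and Lemma~\ref{lem:lag} gives the second half.

A VASS checks (a) by counting each set and finally decrementing all these counters together. Lemma~\ref{lem:queue} checks (b), one pair at a time. We intersect all these languages and erase the marks. The complexity bound follows from (F2).
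\end{proof}

\section{Affine automata accepting solution plans}\label{sec:affine}

Past and future shapes may have windows, and we handle them with another model, a version of the affine nets of~\cite{FMP}. An \emph{affine automaton} has configurations in $Q\times\N^d$. Each transition reads a letter, changes the state, and takes a counter vector $\mathbf n\ge\mathbf u$ to $M(\mathbf n-\mathbf u)+\mathbf v$, where $\mathbf u,\mathbf v\in\N^d$ and $M\in\N^{d\times d}$ depend on the transition. The automaton starts with all counters zero and accepts by final state alone. The product construction shows closure under intersection.

For an upward closed set $U$, let $\pre_\sigma(U)$ be the set of configurations with a $\sigma$-successor in $U$. It is upward closed. Let $c$ be the largest entry of any $\mathbf u$. If the minimal elements of $U$ have entries at most $b$, those of $\pre_\sigma(U)$ have entries at most $b+c$. Indeed, truncating the entries of $\mathbf n-\mathbf u$ at $b$ leaves every entry of the successor either unchanged or at least $b$. In particular, $\pre_\sigma$ is computable on sets given by their minimal elements.

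\subsection{Plan existence}

\begin{lemma}\label{lem:affine}
Given a past problem, one can compute in primitive recursive time an affine automaton accepting its solutions. Given a future problem, one can do the same for the reversals of its solutions.
\end{lemma}

\begin{proof}
Again it suffices to treat one rule with a trigger. We begin with the past case. For each statement $E$, let $\mathcal D_E$ be a DFA that reads a plan whose positions are marked with private names. It accepts if every private name of $E$ marks exactly one position, and some match sends each of these names to a token starting at its mark. We let its state also record which names have been seen.

A \emph{thread} is a running copy of some $\mathcal D_E$. The finite control keeps the state that each $\mathcal D_E$ has reached on the unmarked input, and new threads are spawned from that state. At every letter, the automaton gives each private name of the rule as a mark to at most one thread, new or old, that still lacks it. It must give out $a_0$ whenever a trigger starts. Then all threads read the letter. By definition, the rule holds if and only if this can be done so that every thread that received $a_0$ accepts.

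Threads are stored in three ways.
\begin{itemize}
\item Threads without $a_0$ are counted, with one counter for each state of each $\mathcal D_E$.
\item Threads that have $a_0$ but lack another mark are \emph{pending}. They are listed in the finite control, and at most $K$ are allowed for each statement, with $K$ as in Lemma~\ref{lem:lag}.
\item Threads with all their marks are \emph{complete}. They evolve deterministically, so the finite control only stores the set of their states.
\end{itemize}
In one step, the boundedly many counted threads that receive a mark are removed ($\mathbf u$), and the other counted threads follow the transition function ($M$). The newly marked threads that still lack $a_0$ are then added ($\mathbf v$). The automaton accepts if no thread is pending and all complete threads accept, which depends only on the finite control.

It remains to see that the limit on pending threads loses no solution. Sort the family used for each statement, and let its $i$-th match guide the $i$-th thread. For every private $p$ we have $p\sqsubseteq a_0$, so $f_i(\st(p))\le f_{i+K}(\st(a_0))$. Hence thread $i$ is complete by the end of the step in which thread $i+K$ receives $a_0$.

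In the future case, we read the word backwards and use DFAs for the reversed marked languages. Now $f_i(\st(a_0))\le f_{i+K}(\st(p))$, so thread $i+K$ is complete by the end of the step in which thread $i$ receives $a_0$.
\end{proof}

\begin{theorem}\label{thm:onesided}
Plan existence is in \Ack{} for past problems and for future problems.
\end{theorem}

\begin{proof}
Let $V_k$ be the set of configurations from which the automaton of Lemma~\ref{lem:affine} accepts a word of length at most $k$. It is upward closed, and its minimal elements have entries at most $ck$. Once $V_k=V_{k-1}$, the sequence is constant. Until then, pick a minimal element $\gamma_k$ of $V_k$ outside $V_{k-1}$, where $V_{-1}=\emptyset$. Fact (F4) applies to $\gamma_0,\gamma_1,\dots$. So the length of a shortest accepted word has an Ackermannian bound, and we can try all runs up to that length.
\end{proof}

\subsection{Synthesis}

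The legal moves after a word $w$ depend only on the tuple $\nu(w)$ of current values of the variables, with a special tuple for the empty word. Let $\rho(w)\in\N\cup\{\infty\}$ be the least number of further rounds within which the controller can force a solution. Since there are finitely many moves, K\"onig's lemma shows that the controller wins if and only if $\rho(\varepsilon)<\infty$. In that case a winning strategy is a finite tree, which can be found by exhaustive search.

\begin{theorem}\label{thm:games}
Synthesis is decidable for past problems and for future problems.
\end{theorem}

\begin{proof}
Take the automaton of Lemma~\ref{lem:affine}.

\emph{Past problems.} We play on pairs $(\nu,S)$, where $S$ is a finite set of configurations, updated by the subset construction. Let $W_k$ be the set of pairs from which the controller can force, within $k$ rounds, that $S$ contains a configuration with a final state. Write $[\gamma]$ for the condition that $S$ contains a configuration $\ge\gamma$.

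For each $\nu$, the set $W_k$ is described by a computable positive Boolean combination of such conditions. This is clear for $W_0$. The step to $W_{k+1}$ adds a conjunction over the moves of the environment of disjunctions over the moves of the controller. Moreover, the $\sigma$-successor of $S$ satisfies $[\gamma]$ exactly when $S$ satisfies $[\gamma']$ for some minimal element $\gamma'$ of $\pre_\sigma(\{\delta\mid\delta\ge\gamma\})$.

Inclusion between such descriptions is decidable: $[\gamma_1]\wedge\dots\wedge[\gamma_r]$ implies a positive combination if and only if the set $\{\gamma_1,\dots,\gamma_r\}$ satisfies that combination. Suppose that there were pairs $(\nu_k,S_k)\in W_{k+1}\setminus W_k$ for all $k$. By (F5), some $i<j$ would have $\nu_i=\nu_j$, with every element of $S_i$ below an element of $S_j$. Then $(\nu_j,S_j)\in W_{i+1}\subseteq W_j$, a contradiction. So we can compute the sets $W_k$ until they stabilize, and then test the initial pair.

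\emph{Future problems.} Let $U_w$ be the upward closed set of configurations from which the reversal of $w$ is accepted. Then $U_{w\sigma}=\pre_\sigma(U_w)$, and $w$ is a solution if and only if $U_w$ contains the initial configuration. Since $\pre_\sigma$ is monotone,
\begin{equation}\label{eq:dom}
\nu(w')=\nu(w)\ \text{ and }\ U_{w'}\subseteq U_w
\end{equation}
together imply $\rho(w)\le\rho(w')$.

Unfold the game tree. Stop a branch as won when it reaches a solution, and otherwise as lost when it reaches a word $w'$ with a proper prefix $w$ satisfying~\eqref{eq:dom}. By (F5), applied to the complements of the sets $U_w$, every branch stops. So the tree is finite and computable. A strategy that wins in this tree wins the game. Conversely, if $\rho(\varepsilon)<\infty$, the controller can decrease $\rho$ in every round until it is $0$, and then it never reaches a lost leaf.
\end{proof}

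\section{Fragments for which no algorithm exists}\label{sec:lower}

The lower bounds must work with whatever shapes $\F$ happens to contain. We first drive a plan by a finite automaton, and then turn an arbitrary shape into a counting device. All rules in this section have a single statement, and all ordinary rules are eager.

\subsection{From automata to plans}

\begin{lemma}\label{lem:seq}
Let $\mathcal N$ be an NFA that accepts only plans over $\SV$, with no transitions into its initial state or out of its final states. One can compute further variables, including a variable $z$, and ordinary eager rules with the following properties.
\begin{enumerate}
\item[(a)] The plan read by an accepting run extends to a plan satisfying the rules. The new tokens have unit length, and those at time $i$ depend only on the transition taken at time $i$.
\item[(b)] In every plan satisfying the rules, the values of $z$ spell an accepting run. At the start of a token of $z$, the letter over $\SV$ is the label of its transition. All other letters over $\SV$ are idle.
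\end{enumerate}
\end{lemma}

\begin{proof}
The values of $z$ are the transitions of $\mathcal N$, and $T_z$ makes them form a path. For a function $g$ on transitions, we can add a variable $y_g$ and require every token of $z$ with value $\delta$ to coincide with a token of $y_g$ whose value represents $g(\delta)$. These are then all the tokens of $y_g$.

We do so for the predicates ``$\delta$ leaves the initial state'' and ``$\delta$ enters a final state'', and two triggerless rules ask that each is true somewhere. We also do so, for each $x\in\SV$, for the function $g$ giving the $x$-component of the label. For every $v\in V_x$, we require each token of $x$ with value $v$ to start together with a token of $y_g$ representing $v$, and conversely.

Properties (a) and (b) are immediate. Every quantified name either starts with the trigger or is the only name of its rule, so the rules are eager.
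\end{proof}

\subsection{Blocks}

Fix a shape and an assignment $\theta$ of times to its terms that satisfies its clause, with $\theta(\st(a))<\theta(\en(a))$ for all $a$. Give each name $a$ a variable $x_a$ with values $\on$ and $\off$ and unrestricted transitions. We consider the rule of this shape in which every name is bound as $a[x_a=\on]$.

A \emph{class} is an equivalence class of terms under $\sqsubseteq$. It is \emph{short} if it contains a term of a short name. By the definition of $B$, a short class consists of both terms of some short names. We write $[p]$ for the class of a private name $p$. List the classes as $Z_1,\dots,Z_r$ in an order that extends $\sqsubseteq$. For given private names with $p\not\sqsubseteq q$, the order can be chosen so that $[q]$ precedes $[p]$.

The \emph{segment} of a class is a word with one letter for each value that $\theta$ takes on the class, in increasing order. For each term $\st(a)$ of the class with that value, the letter starts an $\on$-token of $x_a$. For each such term $\en(a)$, it starts an $\off$-token of $x_a$. A \emph{block} is a word
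\[
Z_1^{n_1}\cdots Z_r^{n_r},\qquad n_j\ge0\text{ if $Z_j$ is short},\quad n_j=1\text{ otherwise}.
\]
A sequence of blocks describes a plan: an initial letter sets all variables to $\off$, and then each class is replaced by its segment. Every $\on$-token starts and ends in the same block. A short name has one $\on$-token per occurrence of its class, and any other name has one per block. The sequence is \emph{valid} if the rule holds in this plan.

\begin{lemma}\label{lem:blocks}
Consider a sequence of blocks.
\begin{enumerate}
\item[(a)] Assign an $\on$-token of $x_a$ to each name $a$. Suppose that $a$ is not in a later block than $b$ whenever $a\leadsto b$, and that the names of each short class use one occurrence of that class. Then the assignment is a match.
\item[(b)] If, in each block, every short class occurs at least as often as $[a_0]$, the sequence is valid.
\item[(c)] In a valid sequence, $[p]$ occurs at least as often as $[a_0]$, for every private $p$.
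\item[(d)] Let $p\leadsto q$ be private. If the sequence is valid and $[q]$ occurs exactly as often as $[a_0]$, then, for every $j$, the first $j$ blocks contain $[p]$ at least as often as $[q]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), consider an atom with left term $t$ and right term $u$. If they are placed in different blocks, then $t$ is in the earlier one. If they are in the same block but in different classes, the class of $t$ comes first, as $t\sqsubseteq u$. In both cases the atom holds strictly. Otherwise they are in the same segment, and the atom holds because $\theta$ satisfies it.

For (b), match the $i$-th trigger of a block inside that block, using the $i$-th occurrence of every short class, and apply (a). Item (c) follows from privacy.

For (d), note that no atom can hold with its left term in a later block than its right term. So no match places $p$ in a later block than $q$. By privacy, every $\on$-token of $x_q$ is used by some trigger, and these triggers use distinct tokens for $p$.
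\end{proof}

A \emph{program} is a nondeterministic finite automaton with finitely many write-only tapes. Each tape has a shape from $\F$, an order of its classes, and its own copy of the variables $x_a$. Transitions may write classes on tapes, and every accepting run must write a sequence of blocks on each tape. An accepting run is \emph{valid} if all these sequences are valid.

To turn a program into an NFA, we add the initial letter, replace written classes by their segments, and label transitions that write nothing by the idle letter. The letters produced for one tape are idle for the others. Lemma~\ref{lem:seq}, together with the rule of each tape, therefore yields an $\F$-problem that has a solution if and only if the program has a valid run.

\subsection{Counting with arbitrary shapes}

We tag some transitions of a program with \emph{actions} $\alpha,\beta,\dots$. A condition on runs can be \emph{enforced} if the program can be effectively extended with tapes and auxiliary steps so that the valid runs of the extension project exactly onto the valid runs that satisfy the condition. Throughout this subsection, \emph{$\F$ contains a shape that is not past and a shape that is not future}. The two may coincide.

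\begin{lemma}\label{lem:balance}
One can enforce that two actions $\alpha$ and $\beta$ occur equally often.
\end{lemma}

\begin{proof}
Add a first tape for a shape with a private name $p\not\sqsubseteq a_0$, ordered so that $[a_0]$ precedes $[p]$. Add a second tape for a shape with a private name $q$ such that $a_0\not\sqsubseteq q$, ordered so that $[q]$ precedes $[a_0]$. Each tape will hold a single block.

A prologue writes the classes before $[a_0]$ on the first tape and those before $[q]$ on the second, with arbitrary exponents for the short ones. During the original run, each $\alpha$ writes $[a_0]$ on the first tape and each $\beta$ writes $[q]$ on the second. An epilogue completes both blocks arbitrarily, except that it writes $[p]$ on the first tape and $[a_0]$ on the second in lockstep, say $n$ times.

If both blocks are valid, then $\#\alpha\le n\le\#\beta$ by Lemma~\ref{lem:blocks}(c). Conversely, if $\#\alpha=\#\beta$, take $n=\#\alpha$ and all other free exponents at least $n$. Both blocks are then valid by Lemma~\ref{lem:blocks}(b). Two more tapes, with $\alpha$ and $\beta$ exchanged, give the reverse inequality.
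\end{proof}

Observe that the prologue only needs an upper bound on $\#\alpha$, and that all other choices are made after the original run is over. We will use this for games.

\begin{lemma}\label{lem:counter}
Suppose that some shape in $\F$ has private names with $p\leadsto q$ and $q\not\leadsto p$. Then one can enforce that $\alpha$ and $\beta$ occur equally often and that no prefix of the run has more occurrences of $\beta$ than of $\alpha$.
\end{lemma}

\begin{proof}
Let $D=\{a\mid a\leadsto p\}$. The names of a short class lie all inside or all outside $D$. On a new tape for this shape, each $\alpha$ writes the block in which the short classes inside $D$ have exponent $1$ and the other short classes have exponent $0$. Each $\beta$ writes the block with these exponents exchanged. By Lemma~\ref{lem:balance}, we enforce that both actions occur the same number $N$ of times. Every short class then occurs $N$ times.

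As $p\in D$ and $q\notin D$, validity of the new tape implies the prefix condition, by Lemma~\ref{lem:blocks}(d). Conversely, suppose that the $i$-th $\alpha$ precedes the $i$-th $\beta$, for all $i$. Place the names of $D$ in the block of the former and the other names in the block of the latter. Since $D$ is closed under $\leadsto$-predecessors, Lemma~\ref{lem:blocks}(a) shows that this is a match. These $N$ matches form a family that covers all triggers.
\end{proof}

\begin{lemma}\label{lem:register}
Suppose that some shape in $\F$ has a window. If the occurrences of actions $\alpha,\beta,\gamma$ in every accepting run form a word of $(\alpha^*\beta^*\gamma)^*$, then one can enforce that they form a word of $\{\alpha^n\beta^n\gamma\mid n\ge0\}^*$.
\end{lemma}

\begin{proof}
Let $(p,q)$ be a window. As $p\not\sqsubseteq q$, we can add a tape on which $[q]$ precedes $[p]$. For each factor in $\alpha^*\beta^*\gamma$, the program writes one block: $[q]$ at each $\alpha$, $[p]$ at each $\beta$, and the other classes in auxiliary steps, with arbitrary exponents for the short ones. By Lemma~\ref{lem:balance}, we enforce that $[p]$, $[q]$, and $[a_0]$ occur equally often on the whole tape.

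As $p\leadsto q$, Lemma~\ref{lem:blocks}(d) shows that, in a valid run, the first $j$ factors contain $\beta$ at least as often as $\alpha$, for every $j$. If $q\leadsto p$, the same item gives the opposite inequality. If $q\not\leadsto p$, we enforce the opposite inequality by Lemma~\ref{lem:counter}. Either way, each factor has as many occurrences of $\alpha$ as of $\beta$.

Conversely, for a factor $\alpha^n\beta^n\gamma$, give all short classes of its block the exponent $n$. The tape is then valid by Lemma~\ref{lem:blocks}(b), and the enforced conditions hold.
\end{proof}

\subsection{The reductions}

\begin{theorem}\label{thm:undec}
If $\F$ contains a shape with a window, a shape that is not past, and a shape that is not future, then plan existence for $\F$-problems is undecidable.
\end{theorem}

\begin{proof}
We simulate a two-counter machine. Call a triple of actions constrained by Lemma~\ref{lem:register} a \emph{register}. It is loaded with $n$ by performing $\alpha^n$, and must then be unloaded by $\beta^n\gamma$. Each counter of the machine is held alternately in one of two registers, and is initially loaded with $0$.

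To execute an instruction, the program unloads the register that holds the counter, performing one $\alpha$ of the other register for each $\beta$. For an increment it adds one more $\alpha$, and for a decrement it omits the first. The finite control sees whether any $\beta$ was performed, which decides the zero test. When the machine halts, the program unloads the registers in use and accepts. It has a valid run if and only if the machine halts, and (F6) applies.
\end{proof}

The next proof uses the standard device of letting the opponent challenge the outcome of a test.

\begin{theorem}\label{thm:undecgames}
If $\F$ contains a shape that is not past and a shape that is not future, then synthesis for $\F$-problems is undecidable.
\end{theorem}

\begin{proof}
The environment owns one variable, with a single value that may follow itself. Starting a token of it after time $0$ is an \emph{objection}. The controller owns all other variables.

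We build a program that follows the instructions of a two-counter machine and performs an action $\mathit{inc}_j$ or $\mathit{dec}_j$ when counter $j$ is updated. At a test of counter $j$, it \emph{announces} either ``zero'' or ``positive''. In the corresponding NFA, every transition after the first exists both with and without an objection. Objections are ignored, except on the transition immediately after an announcement. The simulation can end in three ways.
\begin{itemize}
\item If the machine halts, all four actions may be performed freely.
\item After an objection to ``zero'', only the actions of the other counter may be performed.
\item After an objection to ``positive'', $\mathit{dec}_j$ must be performed at least once, $\mathit{inc}_j$ is forbidden, and the actions of the other counter are free.
\end{itemize}
The program may then accept. We enforce $\#\mathit{inc}_j=\#\mathit{dec}_j$ for both counters, as in the proof of Lemma~\ref{lem:balance}, and apply Lemma~\ref{lem:seq}.

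Suppose that the machine halts after $M$ steps. The controller plays one transition per round, as in Lemma~\ref{lem:seq}(a). It uses the exponent $M$ in the prologues and announces truthfully. However the simulation ends, it can balance both counters by decrements alone, so that no action occurs more than $M$ times. It then completes a valid run and wins.

Suppose that the machine does not halt. The environment watches $z$ and objects only in the round after the first false announcement begins. If the play reached a solution, $z$ would spell a valid run. This run must contain a false announcement, since otherwise the simulation would never end. By Lemma~\ref{lem:seq}(b), the transition after the first false announcement carries the objection. At that moment, $\#\mathit{inc}_j-\#\mathit{dec}_j$ is the true value of the tested counter. After a false ``zero'' this difference stays positive, and after a false ``positive'' it ends up negative. So the run is not valid, a contradiction.
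\end{proof}

\begin{proposition}\label{prop:hard}
Plan existence for $\F$-problems is \Ack-hard if $\F$ contains rows 1 and 2 of Table~\ref{tab}, or row 4, or row 5.
\end{proposition}

\begin{proof}
Row 1 is not future, row 2 is not past, and both satisfy the hypothesis of Lemma~\ref{lem:counter}. That lemma enforces the semantics of a VASS counter, so (F2) applies.

For row 4, we reduce from the problem in (F3), using Lemma~\ref{lem:seq} directly. Each counter has variables $x_{a_0},x_b,x_c$ and one rule of this shape. The variable $x_c$ is always $\on$ and starts a new token at each reset. An increment switches $x_b$ on and then off, and a decrement does the same to $x_{a_0}$. All these events are placed at distinct positive times. The rule holds if and only if each decrement has its own earlier increment with no reset in between, that is, if and only if the counter never becomes negative. For row 5, we use the same encoding and let the NFA produce the operations in reverse order.
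\end{proof}

\section{The maximal decidable fragments}\label{sec:max}

Rows 1, 2, 4, and 5 of Table~\ref{tab} show that none of the three fragments contains another. Our first classification now follows from Theorems~\ref{thm:windowless}, \ref{thm:onesided}, and~\ref{thm:undec} and Proposition~\ref{prop:hard}.

\begin{theorem}\label{thm:main}
Let $\F$ be any set of shapes. Plan existence for $\F$-problems is decidable if and only if the shapes of $\F$ are all windowless, or all past, or all future. It is \Ack-complete for the set of all windowless shapes, for that of all past shapes, and for that of all future shapes.
\end{theorem}

The second follows from Theorems~\ref{thm:games} and~\ref{thm:undecgames}.

\begin{theorem}\label{thm:maingames}
Let $\F$ be any set of shapes. In the games of Section~\ref{sec:back}, synthesis for $\F$-problems is decidable if and only if the shapes of $\F$ are all past or all future.
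\end{theorem}

Both theorems remain true if disjunctions are forbidden and ordinary rules must be eager, because the reductions obey these restrictions. Together with Proposition~\ref{prop:eager}, they locate the eager fragment.

\begin{corollary}
For eager rules with private names, plan existence is \Ack-complete and synthesis is undecidable. Plan existence is undecidable for ordinary eager rules together with rules of the single shape in row 6 of Table~\ref{tab}.
\end{corollary}

\section{Conclusions}\label{sec:concl}

We determined which qualitative synchronization rules remain decidable, for planning and for synthesis, when witnesses may be private. The absence of ambiguous names, introduced in~\cite{DMS} to avoid determinization, has a second use: it excludes windows, and with them tests for zero. It does not suffice for synthesis, where only the direction of the private witnesses matters.

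We have not determined the complexity of synthesis in the two decidable fragments, nor that of plan existence for every subset of the three maximal ones. It also remains open how the frontiers move if plans are infinite, or if several private names must draw on one common supply of tokens.

\appendix
\section{Proof of Lemma~\ref{lem:queue}}\label{app}

We identify $X$ and $Y$ with the sets of positions they define, and we first assume that $K=0$.

For $x\in X$, let $r(x)$ be the least $y\in Y$ such that $y\ge x$ and $\psi(x,y)$. In a word of the desired language, $r$ is defined on all of $X$. This is a regular condition, which we assume from now on. By the hypothesis on $\psi$, the function $r$ is nondecreasing, and ``$x_i\le y_i$ and $\psi(x_i,y_i)$'' is equivalent to $r(x_i)\le y_i$. So we have to check that $N=N'$ and
\begin{equation}\label{eq:count}
|\{y\in Y\mid y\le t\}|\ \le\ |\{x\in X\mid r(x)\le t\}|\qquad\text{for every position }t.
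\end{equation}

By (F1), some DFA, with $D$ states, recognizes the words in which two positions $x$ and $y$ are marked and $y=r(x)$. Suppose that $x,x'\le t$, that $r(x),r(x')>t$, and that the DFA is in the same state after position $t$ whether $x$ or $x'$ is marked. Then it also accepts the marking $(x',r(x))$, so $r(x)=r(x')$. Hence, for every $t$,
\begin{equation}\label{eq:few}
r\text{ takes at most $D$ values greater than $t$ on arguments that are at most $t$.}
\end{equation}

Call the values $z_1<z_2<\cdots$ of $r$ the \emph{release points}. Give $z_j$ the colour $j\bmod(D+1)$ and, on a separate track, give each $x\in X$ the colour of $r(x)$. This annotation is MSO-definable, so a finite control can guess and verify it.

We claim that $r(x)$ is the first release point at or after $x$ that has the colour of $x$. Otherwise $r(x)=z_j$ and $z_{j-D-1}\ge x$ for some $j$. Then $z_{j-D},\dots,z_j$ are all greater than $x$. Since $r$ is nondecreasing, each of them is the image of an argument that is at most $x$. This contradicts~\eqref{eq:few}.

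The VASS has counters $c_0,\dots,c_D$ and $c$. At each position it performs the following steps, in order.
\begin{enumerate}
\item If the position is in $X$ and has colour $k$, it increments $c_k$.
\item If the position is a release point of colour $k$, it moves any number of units from $c_k$ to $c$, by an $\varepsilon$-loop.
\item If the position is in $Y$, it decrements $c$.
\end{enumerate}
By the claim, the unit created at $x$ cannot reach $c$ before position $r(x)$. So an accepting run implies~\eqref{eq:count}, and it implies $N=N'$ because all counters end at zero. Conversely, if the VASS always empties $c_k$ in step 2, the unit created at $x$ reaches $c$ exactly at $r(x)$. If~\eqref{eq:count} holds and $N=N'$, this run is accepting.

Now let $K$ be arbitrary. On words with $\min(N,N')\le K$, the required condition is MSO-definable. On the other words, the finite control checks $\psi(x_i,y_i)$ for $i\le K$. We then apply the case $K=0$ to the MSO-definable sets and relation
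\[
X'=\{x_1,\dots,x_{N-K}\},\qquad Y'=\{y_{K+1},\dots,y_{N'}\},\qquad \psi'(x_i,y)\iff\psi(x_{i+K},y),
\]
which satisfy the same monotonicity hypothesis. The $i$-th elements of $X'$ and $Y'$ are $x_i$ and $y_{i+K}$. So this checks that $N=N'$, and that $x_i\le y_{i+K}$ and $\psi(x_{i+K},y_{i+K})$ for all $i\le N-K$, as required. All constructions take primitive recursive time.\qed

\end{document}
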